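# Which Covariances Can Be Tapered?

Claude

*Autonomous unpublished manuscript*

Covariance tapering multiplies the covariance of a spatial process by a compactly supported correlation function. Furrer, Genton and Nychka showed that suitable tapers keep kriging asymptotically optimal for Matérn covariances. We give a necessary and sufficient version of their theorem for every continuous, strictly positive definite covariance on a compact domain, stationary or not. Tapers are stationary, Hölder continuous and of fixed, arbitrarily short range. Optimality means that the actual and the reported mean squared errors both approach the minimum, uniformly over linear functionals of the field. For stationary covariances the criterion is explicit in the spectral measure. For Hölder continuous isotropic covariances valid in all dimensions it is a single integral test, which is also necessary for the original pointwise statement. The test excludes the Gaussian covariance and is strictly stronger than Krein's condition. We also identify all valid tapers, including those for nonstationary Matérn-type models with smooth coefficients.

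Keywords: asymptotic optimality, infill asymptotics, kriging, nonstationary covariance, principal irregular term, quasi-analyticity.

## 1 Introduction

Tapering makes a covariance matrix sparse while keeping it positive definite, and it can be applied to any spatial model. Its justification is much narrower. The Taper Theorem of Furrer *et al.* (2006) covers the Matérn family, and its proof compares the tails of two spectral densities.

That paper leaves three matters open. It remarks that the Matérn assumption can be relaxed but not removed. It asks about nonstationary processes. And it conjectures that the suitability of a taper is governed by its principal irregular term at the origin. This article treats all three through one characterization.

The idea is to view tapering as multiplication of the process by a plane wave with a random frequency. We show that tapering succeeds exactly when each fixed wave leaves the fine-scale structure of the process unchanged, and waves of high frequency do not inflate variances too quickly.

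### 1.1 Spatial Prediction

Let $Z$ be a mean zero random field on an infinite compact set $\mathcal D\subset\mathbb R^d$, with continuous and strictly positive definite covariance $K$. We identify $\sum_j c_jZ(y_j)$ with the measure $\lambda=\sum_jc_j\delta_{y_j}$, allowing complex coefficients. Let $\mathcal M$ be the space of these finite sums, and let $\mathcal H$ be its completion under
$$\|\lambda\|^2=\sum_{j,k}c_j\bar c_kK(y_j,y_k).$$
We write $\hat\lambda(\omega)=\int e^{i\omega\cdot x}\,d\lambda(x)$.

A *taper* with range $\theta$ is a real, Hölder continuous, positive definite function $T$ on $\mathbb R^d$ with $T(0)=1$ and $T(x)=0$ for $|x|\ge\theta$. It has an even, continuous spectral density $t$ with integral one. The tapered covariance is $K_{\mathsf{tap}}(x,y)=K(x,y)T(x-y)$, and its norm on $\mathcal M$ is denoted by $\|\cdot\|_T$.

Suppose that $Z$ is observed without error at distinct locations $x_1,\dots,x_n$. Let $P_n$ and $\tilde P_n$ be the orthogonal projections onto $\mathcal M_n=\operatorname{span}\{\delta_{x_1},\dots,\delta_{x_n}\}$ in the two norms. These are the exact and the tapered kriging predictors. For $\lambda\in\mathcal M\setminus\mathcal M_n$ put
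$$E_n(\lambda)=\frac{\|\lambda-\tilde P_n\lambda\|^2}{\|\lambda-P_n\lambda\|^2},\qquad V_n(\lambda)=\frac{\|\lambda-\tilde P_n\lambda\|_T^2}{\|\lambda-P_n\lambda\|^2}.\tag{1}$$
The first ratio compares the actual error of the tapered predictor with the minimum. The second does the same for the kriging variance that the tapered model reports.

We call $T$ *valid* for $K$ if, for every dense sequence of locations,
$$\sup_{\lambda}\big(|E_n(\lambda)-1|+|V_n(\lambda)-1|\big)\longrightarrow0.\tag{2}$$
We call $K$ *taperable* on $\mathcal D$ if it has a valid taper of every range $\theta>0$. Property (2) is uniform asymptotic optimality in the sense of Stein (1990). It covers point values and contrasts and, by continuity, block averages.

### 1.2 Tapering and Misspecified Covariances

The Taper Theorem concerns $\lambda=\delta_{x^*}$. Its conclusion is that $E_n(\delta_{x^*})\to1$ and $V_n(\delta_{x^*})\to\gamma<\infty$ for every dense sequence avoiding $x^*$, with $\gamma=1$ when the taper is smoother than the covariance. It rests on the spectral condition of Stein (1993).

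Stein (2013) extended the sufficient conditions beyond the Matérn family, and Faouzi *et al.* (2023) treat space-time families. Bolin and Wallin (2016) construct nonstationary tapers. Estimation is studied by Kaufman *et al.* (2008) and Du *et al.* (2009). Bevilacqua *et al.* (2019) and Xiang *et al.* (2026) use compactly supported covariances directly.

The closest general result is due to Kirchner and Bolin (2022). They characterize uniform asymptotic optimality for a *given pair* of covariances by the compactness of an operator. Lemma A.1 is a version of their criterion for point observations. The problem here is to decide, from $K$ alone, whether any taper meets that criterion. We are not aware of an earlier answer, even for stationary processes on the line.

### 1.3 Outline

Two questions guide the presentation.

Question A. Which covariances can be tapered?

Question B. For such a covariance, which tapers are valid?

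Section 2 answers both in general, and then makes the answer to Question A explicit for stationary and isotropic covariances. Section 3 makes the answer to Question B explicit for fields of Matérn smoothness and discusses nonstationary models. Section 4 describes the limits of the results. Proofs are in Appendix A and two counterexamples are in Appendix B.

## 2 Conditions for Tapering

### 2.1 Modulated Covariances

Let $U_\xi\lambda=e^{i\xi\cdot x}\lambda$. The spectral representation of the taper gives
$$\|\lambda\|_T^2=\int\|U_\xi\lambda\|^2\,t(\xi)\,d\xi.\tag{3}$$
The largest factor by which a wave can inflate a variance is
$$W(\xi)=\sup_{0\ne\lambda\in\mathcal M}\frac{\|U_\xi\lambda\|^2}{\|\lambda\|^2}\in[1,\infty].$$
This function is even and lower semicontinuous, and $W(\xi+\eta)\le W(\xi)W(\eta)$.

**Growth Condition.** *The function $\Omega(r)=\sup_{|\xi|\le r}\log W(\xi)$ satisfies $\int_1^\infty\Omega(r)r^{-2}\,dr<\infty$.*

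In harmonic analysis this is the Beurling–Domar condition for a non-quasi-analytic weight (Domar, 1956). The second condition says that multiplying $K$ by the lag makes it smoother.

**Lag Condition.** *For each coordinate $j$, the Hermitian form on $\mathcal M$ with kernel $i(x_j-y_j)K(x,y)$ is given by a compact operator on $\mathcal H$.*

Neither condition refers to a taper or to the observation locations.

### 2.2 The General Taper Theorem

**Theorem 2.1.** *Let $K$ be a continuous, strictly positive definite covariance on $\mathcal D$.*

*(a) The Growth Condition holds if and only if, for some taper and some finite design, both ratios (1) are bounded in $\lambda$. In that case there are isotropic $C^\infty$ tapers of every range with $\int tW<\infty$. For each of them the ratios are bounded over all $\lambda$ and all designs.*

*(b) $K$ is taperable if and only if the Growth and Lag Conditions hold.*

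*(c) If $K$ is taperable, a taper is valid if and only if*
$$\lim_{R\to\infty}\ \sup_{\|\lambda\|=1}\int_{|\xi|>R}\|U_\xi\lambda\|^2\,t(\xi)\,d\xi=0.\tag{4}$$
*For this it is sufficient that $\int tW<\infty$, and necessary that $t(\xi)W(\xi)\to0$ as $|\xi|\to\infty$.*

### 2.3 Stationary Covariances

Let $K(x,y)=\int e^{i\omega\cdot(x-y)}\,dF(\omega)$, where $F$ is any finite symmetric measure. Write $Q=[0,1)^d$.

**Spectral Condition.** *For some $r_0$, the function $m$ equal to $F(\omega+Q)$ for $|\omega|\ge r_0$ and to $1$ elsewhere is positive, and:*

*(S1) the measures $F(\omega+\cdot)/m(\omega)$ converge vaguely to Lebesgue measure as $|\omega|\to\infty$;*

*(S2) $\Lambda(r)=\sup_{|\omega-\omega'|\le r}\log\{m(\omega)/m(\omega')\}$ satisfies $\int_1^\infty\Lambda(r)r^{-2}\,dr<\infty$.*

**Theorem 2.2.** *A continuous stationary covariance is strictly positive definite and taperable on every closed ball if and only if the Spectral Condition holds.*

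Condition (S1) is a form, for measures, of the slow variation that Stein (2011) proposed for the screening effect. No spectral density is needed. For example, the measure on the line with masses $n^{-2}$ at $\pm\sqrt n$ qualifies. On the other hand, no separable stationary covariance satisfies (S1). Sending $\omega$ to infinity in one factor would force the spectral measure of the other factor to be translation invariant.

### 2.4 Isotropic Covariances and Prediction at One Location

The necessity statements so far use the uniformity in (2). The next one uses a single prediction location and allows any value of $\gamma$.

**Proposition 2.3.** *Let $K$ be continuous, stationary and strictly positive definite with unit variance, and let $x^*$ be interior to $\mathcal D$. Suppose that some taper satisfies $\limsup_nV_n(\delta_{x^*})<\infty$ for every dense sequence avoiding $x^*$. Then, with $\bar F(s)=F\{|\omega|>s\}$ and $r_1$ large enough,*
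$$\int_{r_1}^\infty\sup_{s\ge r}\frac{\log\{1/\bar F(s)\}}{s}\,\frac{dr}{r}<\infty.$$

The isotropic covariances that are positive definite in all dimensions are the scale mixtures of Gaussian covariances (Schoenberg, 1938). A nonconstant one has, away from the origin, a positive and decreasing spectral density $f(|\omega|)$.

**Theorem 2.4.** *Let $K$ be a nonconstant, Hölder continuous scale mixture of Gaussian covariances on $\mathbb R^d$, and put $w(r)=\log\{f(1)/f(r)\}$. The following are equivalent.*

*(i) $K$ is taperable on every closed ball.*

*(ii) For some ball, some interior point $x^*$ and some taper, $E_n(\delta_{x^*})\to1$ and $V_n(\delta_{x^*})$ has a finite limit for every dense sequence avoiding $x^*$.*

*(iii)*
$$\int_1^\infty\sup_{s\ge r}\frac{w(s)}{s}\,\frac{dr}{r}<\infty.\tag{5}$$

Statement (ii) is the conclusion of the original Taper Theorem, so (5) gives its exact scope within this class. The test holds whenever $f$ is bounded below by a power of $r$ at infinity. This includes the Matérn family and the powered exponential family with exponent below two. It fails for the Gaussian and rational quadratic covariances, whose spectral densities decay at least exponentially.

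One might expect the threshold to be Krein's condition $\int_1^\infty w(r)r^{-2}dr<\infty$, which on the line says that the process is not deterministic. Appendix B shows that (5) is strictly stronger.

## 3 Valid Tapers for Particular Models

### 3.1 Fields of Matérn Smoothness

We say that $K$ has *smoothness* $\nu>0$ if $\mathcal D$ has an interior point and
$$\|\lambda\|^2\asymp\int|\hat\lambda(\omega)|^2(1+|\omega|^2)^{-\nu-d/2}\,d\omega,\qquad\lambda\in\mathcal M.$$
Stationarity is not assumed.

**Corollary 3.1.** *Let $K$ have smoothness $\nu$. If the Lag Condition holds, then $K$ is taperable, and a taper is valid if and only if*
$$t(\xi)=o(|\xi|^{-2\nu-d}),\qquad|\xi|\to\infty.\tag{6}$$
*If the Lag Condition fails, no $C^\infty$ taper is valid. The Lag Condition holds whenever $K$ is the restriction of the kernel of a pseudodifferential operator with symbol in $S^{-2\nu-d}_{1,0}$.*

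### 3.2 The Principal Irregular Term

For noninteger $\nu$, the principal irregular term of a Matérn covariance is a multiple of $|x|^{2\nu}$. A taper is smoother than this at the origin if
$$T(x)=p(x)+o(|x|^{2\nu}),\quad x\to0,\qquad\text{for a polynomial }p.\tag{7}$$

**Corollary 3.2.** *Let $K$ have noninteger smoothness $\nu$ and satisfy the Lag Condition. Every valid taper satisfies (7). An isotropic taper that is positive definite in $\mathbb R^{d+2}$ is valid if and only if it satisfies (7). There are isotropic tapers on $\mathbb R^d$ that satisfy (7) and are not valid.*

For validity in the sense of (2), the conjecture of Furrer *et al.* (2006) therefore holds with two spare dimensions and fails in general. The passage between (6) and (7) is a classical Tauberian argument; compare Bingham (1972).

### 3.3 Nonstationary Models

Corollary 3.1 covers two standard constructions. The first is a Matérn field composed with a smooth diffeomorphism (Sampson and Guttorp, 1992), because Sobolev spaces and symbol classes are locally invariant under such maps (Hörmander, 1985, Section 18.1).

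The second is the model of Lindgren *et al.* (2011), with covariance operator $(\kappa^2-\nabla\cdot H\nabla)^{-\nu-d/2}$ on a torus whose fundamental cell contains $\mathcal D$ in its interior. Here $\kappa$ is smooth and positive, and $H$ is smooth and positive definite. This operator is invertible, elliptic and pseudodifferential of order $-2\nu-d$ (Seeley, 1967). In both cases the valid tapers are exactly those of the stationary Matérn model.

Weighted sums of independent fields, as in Fuentes (2001), need no smoothness of the weights.

**Corollary 3.3.** *Let $K(x,y)=\sum_{l=1}^Lg_l(x)g_l(y)K_l(x,y)$, where the $g_l$ are real and continuous with no common zero. A taper that is valid for every $K_l$ is valid for $K$.*

This supports the suggestion of Furrer *et al.* (2006) to use one conservative taper throughout the domain. However, an abrupt change of range can defeat every taper.

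Let $Y$ be a Matérn process on the line with $\nu>1$. On $[-1,1]$ put $Z(x)=Y(x)$ for $x\le0$ and $Z(x)=Y(2x)$ for $x\ge0$. As $h\downarrow0$, the contrast
$$\lambda_h=\frac{\delta_h-\delta_0}{2h}-\frac{\delta_0-\delta_{-h}}{h}$$
tends to zero in $\mathcal H$, whereas $U_\xi\lambda_h\to-\tfrac12i\xi\,\delta_0$. Hence $W(\xi)=\infty$ for $\xi\ne0$, and by Theorem 2.1(a) no taper is valid.

## 4 Discussion

There are exactly two obstacles to tapering in the sense of (2). The Growth Condition fails when the process obeys exact or nearly exact linear constraints that multiplication destroys, such as analyticity or the matching of derivatives at an interface. The Lag Condition fails when multiplication by the lag does not smooth the covariance, as along the axes of a separable exponential model.

The results concern exact observations and a fixed stationary taper. They give no rates of convergence and do not address ranges that shrink with $n$. Theorems 2.1(b), 2.1(c) and 2.2 require the variance ratio to tend to one, so they do not classify borderline tapers with $\gamma\ne1$. Those tapers are covered by the necessity parts of Theorems 2.1(a) and 2.4.

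Finally, a taper that is not valid may still predict particular quantities well under particular designs. Outside the class of Theorem 2.4 we do not characterize the covariances for which the pointwise statement alone holds.

## Appendix A: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. A *null sequence* is a sequence that converges weakly to zero. We use two standard facts.

* A bounded self-adjoint operator $S$ is compact if and only if $\langle Sv_n,v_n\rangle\to0$ for every null sequence. It suffices to take $v_n$ in a dense subspace.
* If $g\not\equiv0$ is entire of exponential type and bounded on $\mathbb R$, then (Koosis, 1988, Chapter III)
$$\int\frac{\log^-|g(s)|}{1+s^2}\,ds<\infty.\tag{8}$$

**Lemma A.1.** *A taper is valid if and only if $\|\cdot\|_T$ is equivalent to $\|\cdot\|$ and $\|\lambda\|_T^2=\|\lambda\|^2+\langle S\lambda,\lambda\rangle$ with $S$ compact. If both ratios (1) are bounded for one design, then $\|\lambda\|_T\le C\|\lambda\|$.*

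*Proof.* Write $e=\lambda-P_n\lambda$ and $\tilde e=\lambda-\tilde P_n\lambda$. Bounded ratios give $\|\tilde e\|+\|\tilde e\|_T\le C\|\lambda\|$, and so $\|\tilde P_n\lambda\|\le C\|\lambda\|$. The two norms are equivalent on the finite-dimensional space $\mathcal M_n$. Hence $\|\lambda\|_T\le C\|\lambda\|$.

Suppose that $T$ is valid and fix a large $n$. Then also
$$\|\lambda\|\le\|\tilde e\|+\|\tilde P_n\lambda\|\le C(\|\tilde e\|_T+\|\tilde P_n\lambda\|_T)\le C\|\lambda\|_T.$$
Thus the norms are equivalent and $S$ is bounded. By (2), the compression of $S$ to $\ker\tilde P_n$ tends to zero in norm. This subspace has finite codimension, so $S$ is compact.

Conversely, $\bigcup_n\mathcal M_n$ is dense in $\mathcal H$. Unit vectors $v_n$ orthogonal to $\mathcal M_n$ in either inner product therefore form a null sequence. So the supremum $\epsilon_n$ of $|\langle Sv,v\rangle|$ over such vectors tends to zero, and for large $n$
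$$\|e\|^2\le\|\tilde e\|^2\le\frac{\|\tilde e\|_T^2}{1-\epsilon_n}\le\frac{\|e\|_T^2}{1-\epsilon_n}\le\frac{1+\epsilon_n}{1-\epsilon_n}\|e\|^2.\qquad\square$$

The next construction goes back to Ingham (1934).

**Lemma A.2.** *Let $\Omega\ge0$ be nondecreasing with $\int_1^\infty\Omega(r)r^{-2}dr<\infty$. For each $a>0$ there is a radial $C^\infty$ probability density $\rho$, supported in $|x|\le a$, with*
$$|\hat\rho(\xi)|+|\nabla\hat\rho(\xi)|\le C\exp\{-\Omega(2|\xi|)-|\xi|^{1/2}\}.\tag{9}$$
*There is also a Schwartz function $k_a$ obeying the bound (9) in place of $\hat\rho$, such that $\hat k_a=1$ on $|x|\le a$ and $\hat k_a=0$ on $|x|\ge2a$.*

*Proof.* Choose $b$ so that the characteristic function of the uniform law on the unit ball has modulus at most $1/e$ for $|\xi|\ge b$. Let $n_j=\lceil\Omega(2^{j+2})+2^{(j+1)/2}\rceil$, so that $\sum_jn_j2^{-j}<\infty$.

For each $j\ge j_0$ take $n_j$ independent vectors, uniform on the ball of radius $b2^{-j}$, and add them all. For large $j_0$ the sum has length at most $a/2$. Its characteristic function has modulus at most $e^{-n_j}$ on $2^j\le|\xi|\le2^{j+1}$, and has bounded gradient. The sum of two independent copies has a density $\rho$ as required.

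For $\hat k_a$, convolve the indicator of $|x|\le3a/2$ with such a density supported in $|x|\le a/2$. □

A trigonometric sum $\varphi$ with frequencies in $|x|\le a$ satisfies $\varphi=\varphi*k_a$.

**Lemma A.3.** *Under the Growth Condition, the Lag Condition is equivalent to*
$$\|U_\xi v_n\|^2-\|v_n\|^2\to0\quad\text{for every }\xi\text{ and every null sequence.}\tag{10}$$

*Proof.* The $U_\xi$ extend to a locally bounded group of operators on $\mathcal H$. For $\lambda\in\mathcal M$, the function $\varphi(\xi)=\|U_\xi\lambda\|^2$ is a trigonometric sum with frequencies in $\mathcal D-\mathcal D$. Its derivative $\partial_j\varphi(\xi)$ is the $j$th form in the Lag Condition, evaluated at $U_\xi\lambda$. If these forms are compact, integration along the segment from $0$ to $\xi$ and dominated convergence give (10).

Conversely, with $a=\operatorname{diam}\mathcal D$,
$$\nabla\varphi(0)=\int\nabla k_a(-\xi)\{\varphi(\xi)-\varphi(0)\}\,d\xi.$$
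Since $\int|\nabla k_a|W<\infty$, the forms are bounded. Under (10) they are compact, again by dominated convergence. □

*Proof. (Theorem 2.1(a))* Assume the Growth Condition. With $\rho$ from Lemma A.2 and $a=\theta/2$, the normalized function $\rho*\rho$ is an isotropic $C^\infty$ taper with $\int tW<\infty$. By (3),
$$\|\lambda\|^2\int t/W\le\|\lambda\|_T^2\le\|\lambda\|^2\int tW.\tag{11}$$
These inequalities bound both ratios for all designs.

Conversely, bounded ratios give $\|\lambda\|_T\le C\|\lambda\|$. The function $q(\xi)=t(\xi)\|U_\xi\lambda\|^2$ is then nonnegative with integral at most $C\|\lambda\|^2$. Its Fourier transform is supported in a ball that does not depend on $\lambda$. Hence
$$q=q*k\tag{12}$$
for a fixed Schwartz function $k$, and $\sup q\le C\|\lambda\|^2$. This shows that $W\le C/t$ wherever $t>0$.

In particular $W$ is bounded on an open set. Being even and submultiplicative, it is locally bounded. Fix $\eta$ with $t(\eta)>0$, and put $a_j(s)=\log W(se_j)$ for the coordinate vectors $e_j$. Then $0\le a_j(s)\le C+\log^-t(\eta+se_j)$, so (8) gives $\int_1^\infty a_j(s)s^{-2}ds<\infty$.

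For $0\le s\le r$, average the inequality $a_j(s)\le a_j(u+s)+a_j(u)$ over $u\in[r,2r]$. This yields
$$\Omega(r)\le\sum_{j=1}^d\frac2r\int_r^{3r}a_j(u)\,du,$$
and the Growth Condition follows by Fubini's theorem. □

*Proof. (Theorem 2.1(b), sufficiency, and (c))* Assume both conditions, and suppose that (4) holds. The norms are equivalent, by (3), the local boundedness of $W$ and the left side of (11). For a null sequence, split
$$\|v_n\|_T^2-\|v_n\|^2=\int(\|U_\xi v_n\|^2-\|v_n\|^2)\,t(\xi)\,d\xi$$
at $|\xi|=R$. The inner part tends to zero by (10), and the outer part is uniformly small for large $R$. So $T$ is valid by Lemma A.1. Since $\int tW<\infty$ implies (4), part (a) shows that $K$ is taperable.

Now let $T$ be valid, and write $J_R(\lambda)$ for the integral in (4). These nonnegative forms are bounded, extend to $\mathcal H$, and decrease pointwise to zero. By Lemma A.1 and (10),
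$$J_R(v_n)-\|v_n\|^2\int_{|\xi|>R}t\longrightarrow0$$
for null sequences. If (4) failed, there would be $R_n\to\infty$ and unit vectors $u_n$, converging weakly to some $u$, with $J_{R_n}(u_n)\ge c$. But for fixed $R$ and large $n$,
$$J_{R_n}(u_n)\le2J_{R_n}(u)+2J_R(u_n-u)\le o(1)+8\int_{|\xi|>R}t.$$
This is a contradiction for large $R$.

Finally, (12) gives, for $\|\lambda\|=1$,
$$t(\xi)\|U_\xi\lambda\|^2\le CJ_R(\lambda)+C\sup_{|\eta|\le R}|k(\xi-\eta)|.$$
So (4) implies $tW\to0$. Together with the next proof this establishes (c). □

*Proof. (Theorem 2.1(b), necessity)* Let $K$ be taperable. The Growth Condition holds by (a). Take a null sequence $v_n\in\mathcal M$ with $\|v_n\|\le1$, and put $\varphi_n(\xi)=\|U_\xi v_n\|^2$. Then $0\le\varphi_n\le W$. The identity $\varphi_n=\varphi_n*k_a$, with $a=\operatorname{diam}\mathcal D$, gives $|\nabla\varphi_n|\le CW$. To prove (10) it therefore suffices to show that every locally uniform subsequential limit $\varphi$ is constant.

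*Step 1: two relations.* Let $T$ be valid with range $\theta$, and put $\psi_n(\xi)=\|U_\xi v_n\|_T^2=(\varphi_n*t)(\xi)$. By Lemma A.1, $\psi_n\le CW$ and $\psi_n\to\varphi$ pointwise. Moreover $\psi_n$ is a trigonometric sum with frequencies in $|x|\le\theta$. Fatou's lemma and dominated convergence give, respectively,
$$\varphi*t\le\varphi,\qquad\varphi=\varphi*k_\theta.\tag{13}$$
The second relation holds for every $\theta>0$.

*Step 2: $\varphi$ is a polynomial.* Fix one valid taper. It satisfies $T(x)\ge1-C|x|^\alpha$ for some $\alpha\in(0,1]$. It also satisfies $|T(x)|\le e^{-c|x|^2}$, because it has compact support and a spectral density.

For large $R$ choose an even $N\in[R^3,2R^3]$. For $|\eta|\le R$ consider
$$t^{*N}(\eta)=(2\pi)^{-d}\int T(x)^N\cos(\eta\cdot x)\,dx.$$
The region $|x|>1/R$ contributes $O(e^{-cR})$. On the remaining region the cosine exceeds $1/2$, and $T^N\ge1/2$ for $|x|\le cN^{-1/\alpha}$. Thus $t^{*N}(\eta)\ge cR^{-3d/\alpha}$.

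By (13), $\int\varphi\,t^{*N}\le\varphi(0)$, and so $\int_{|\eta|\le R}\varphi\le CR^{3d/\alpha}$. Hence $\varphi$ is a tempered distribution. By the second relation in (13), its Fourier transform is supported in $|x|\le2\theta$ for every $\theta$. It follows that $\varphi$ is a polynomial.

*Step 3: $\varphi$ is constant.* Otherwise some derivative of $\varphi$ has the form $\ell(\xi)=\ell(0)+b\cdot\xi$ with $b\ne0$. Let $O$ be a ball on which $t>0$. Then $p\mapsto\int_O|p|\,t$ is a norm on the polynomials of degree at most $\deg\varphi$, and so it dominates every derivative at the origin. Applying this to $p=\varphi(\xi+\cdot)\ge0$ gives
$$|\ell(\xi)|\le C(\varphi*t)(\xi)\le C\varphi(\xi).$$
Hence $\int|\ell|\,t^{*N}$ is bounded in $N$, and the laws of $b\cdot\xi$ under $t^{*N}$ are tight. But their characteristic functions $T(ub)^N$ tend to zero for all $u\ne0$, a contradiction. Lemma A.3 completes the proof. □

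*Proof. (Theorem 2.2, sufficiency)* Fix a ball $\mathcal D$ of radius $a$ about the origin. The function $m$ is integrable. Put $N(\lambda)=\int|\hat\lambda|^2m$, and let $\mathcal F$ be the closure of $\{\hat\lambda:\lambda\in\mathcal M\}$ in $L^2(m)$.

Apply Lemma A.2 with $\Lambda$ in place of $\Omega$. Each $\Phi=\hat\lambda$ satisfies $\Phi=\Phi*k_a$. For $z\in\mathbb Z^d$ it follows that
$$\Phi^\#(z):=\sup_{z+Q}(|\Phi|+|\nabla\Phi|)\le C\int e^{-\Lambda(|z-\eta|)-|z-\eta|^{1/2}/2}\,|\Phi(\eta)|\,d\eta.$$
Since $m(z)\le e^{\Lambda(|z-\eta|)}m(\eta)$, the Cauchy–Schwarz inequality gives
$$\sum_zm(z)\,\Phi^\#(z)^2\le C\int|\Phi|^2m.\tag{14}$$
This extends to $\mathcal F$, whose elements are therefore $C^1$ functions. It shows that $\int|\Phi|^2dF$ is a bounded form on $\mathcal F$. It also shows that null sequences in $\mathcal F$ tend to zero locally uniformly, since they do so pointwise and are equicontinuous.

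By (S1), $m(\omega+\xi)/m(\omega)\to1$ locally uniformly in $\xi$. Weak convergence on $Q$ is uniform over bounded sets of Lipschitz functions. Hence
$$\Big|\int_{z+Q}|\Phi|^2dF-\int_{z+Q}|\Phi|^2m\Big|\le\epsilon_z\,m(z)\,\Phi^\#(z)^2,\qquad\epsilon_z\to0\text{ as }|z|\to\infty.$$
Together with (14), this shows that the form $\int|\Phi|^2dF$ is given by the identity plus a compact operator on $\mathcal F$.

Its null space is therefore finite-dimensional, for every radius $a$. If it contained $\Phi\ne0$, the null space for radius $a+1$ would contain the linearly independent functions $e^{iy\cdot\omega}\Phi(\omega)$, $|y|\le1$. So the null space is trivial, and $\|\lambda\|^2\asymp N(\lambda)$. In particular $K$ is strictly positive definite.

Finally, $N(U_\xi\lambda)=\int|\hat\lambda(\omega)|^2m(\omega-\xi)\,d\omega$. This gives $W(\xi)\le Ce^{\Lambda(|\xi|)}$. It also gives $N(U_\xi v_n)-N(v_n)\to0$ for null sequences, because $\hat v_n\to0$ locally uniformly and $m(\omega-\xi)/m(\omega)\to1$. Since $N$ and $\|\cdot\|^2$ differ by a compact form, (10) holds and Theorem 2.1 applies. □

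*Proof. (Theorem 2.2, necessity)* Let $W$ and $\Omega$ refer to the unit ball, and take $\rho$ from Lemma A.2 with $a=1$. We regard a smooth density as an element of $\mathcal H$ through $\int\rho(x)\delta_x\,dx$. Put
$$M(\omega)=\|U_{-\omega}\rho\|^2=\int|\hat\rho(\eta-\omega)|^2\,dF(\eta).$$
This function is continuous and not identically zero, and $M(\omega+\xi)\le W(\xi)M(\omega)$. Hence $M(\omega)\ge c/W(\omega)$.

Let $|\omega_n|\to\infty$ and $F_n=F(\omega_n+\cdot)/M(\omega_n)$. Since $\hat\rho\ge1/2$ on the unit ball, $F_n$ gives mass at most $4W(\xi)$ to the unit ball about $\xi$. Along a subsequence $F_n$ has a vague limit $F_\infty$.

For $L\ge1$ work on the ball of radius $L$, with $\rho_L=L^{-d}\rho(\cdot/L)$ and $v_n=M(\omega_n)^{-1/2}U_{-\omega_n}\rho_L$. The bound (9) controls the tails uniformly in $n$, so
$$\|U_{-\xi}v_n\|^2\longrightarrow\int|\hat\rho(L(\eta-\xi))|^2\,dF_\infty(\eta).\tag{15}$$
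The sequence $v_n$ is null. Indeed, it is bounded, and
$$|\langle v_n,\delta_x\rangle|\le M(\omega_n)^{-1/2}\int|\hat\rho(L(\eta-\omega_n))|\,dF(\eta).$$
The part with $|\eta|\le|\omega_n|/2$ tends to zero by (9) and $M\ge c/W$. The rest is at most $\|v_n\|\,F\{|\eta|>|\omega_n|/2\}^{1/2}$, which also tends to zero.

By (10), the limit in (15) does not depend on $\xi$. After normalization the functions $|\hat\rho(L\,\cdot)|^2$ form an approximate identity as $L\to\infty$, with tails again controlled by (9). Hence $F_\infty$ is a multiple $c_0$ of Lebesgue measure. Taking $L=1$ and $\xi=0$ gives $c_0=1/\int|\hat\rho|^2$, whatever the subsequence.

Thus $F(\omega+Q)/M(\omega)\to c_0$ and (S1) holds. For large $r_0$ we have $m\asymp M$, so $\Lambda\le\Omega+C$, which gives (S2). □

*Proof. (Proposition 2.3)* Take $x^*=0$, with the ball of radius $\delta$ contained in $\mathcal D$. Let $\sigma^2_K(X)$ denote the kriging variance at $0$ for covariance $K$ and a finite design $X\not\ni0$.

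*Step 1: a product inequality.* There are a finite set $X_0$ and a constant $C_0$ such that $\sigma^2_{K_{\mathsf{tap}}}(X)\le C_0\sigma^2_K(X)$ for all finite $X\supset X_0$. Otherwise we could alternately add a point of a fixed dense sequence and a finite set making the ratio large, contrary to the hypothesis.

Next we prove a variant of the inequality of Oppenheim (1930):
$$\sigma^2_{K_{\mathsf{tap}}}(X\cup Y)\ge\sigma^2_K(X)\,\sigma^2_T(Y).$$
Let $Z'$ be a mean zero field with covariance $T$, independent of $Z$, so that $ZZ'$ has covariance $K_{\mathsf{tap}}$. Let $e$ and $e'$ be the kriging errors of $Z(0)$ from $X$ and of $Z'(0)$ from $Y$. Then $ee'$ is uncorrelated with $ZZ'$ on $X\cup Y$. Its variance and its covariance with $Z(0)Z'(0)$ both equal $\sigma^2_K(X)\sigma^2_T(Y)$. The Cauchy–Schwarz inequality gives the claim.

Iterating the two inequalities yields
$$\sigma_K^2(Y_1\cup\dots\cup Y_k)\ge\sigma_K^2(X_0\cup Y_1\cup\dots\cup Y_k)\ge C_0^{-k}\sigma^2_K(X_0)\prod_{j=1}^k\sigma^2_T(Y_j).\tag{16}$$

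*Step 2: a lower bound on a grid.* Let $t_1$ be the spectral density of $T$ restricted to the first axis, and put $b(\xi)=\int_{\xi-1}^{\xi+1}\log^-t_1$ for $\xi\ge1$. By (8), $\int_1^\infty b(\xi)\xi^{-2}d\xi<\infty$.

Suppose that $Y$ lies in the progression $y+(\pi/\xi)\mathbb Z$ on this axis, and that $\lambda-\delta_0$ is supported on $Y$. Then
$$e^{-i\xi y}\hat\lambda(\eta+\xi)-e^{i\xi y}\hat\lambda(\eta-\xi)=-2i\sin\xi y.$$
Integration over $\eta\in[0,1]$ and Jensen's inequality give
$$\sigma^2_T(Y)\ge\sin^2(\xi y)\int_0^1\min\{t_1(\eta+\xi),t_1(\eta-\xi)\}\,d\eta\ge\sin^2(\xi y)\,e^{-b(\xi)}.$$

Let $h=\pi/(k\xi)$ and $n=\lfloor\delta/h\rfloor$, and let $G_h$ consist of the points $\pm(j-\frac12)h$, $1\le j\le n$, on the first axis. It splits into $k$ such progressions, with $\xi y=\pi(j-\frac12)/k$ for $1\le j\le k$. The product of the corresponding sines is $2^{1-k}$. So (16) gives
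$$\sigma^2_K(G_h)\ge e^{-k\{b(\xi)+c_1\}},\tag{17}$$
with $c_1>0$ independent of $k$ and $\xi$.

*Step 3: an upper bound.* The function
$$p(u)=\int_0^u\sin^{2n-1}v\,dv\Big/\int_0^{\pi/2}\sin^{2n-1}v\,dv$$
has the form $1-\sum_{j\le n}b_j\cos\{(2j-1)u\}$. Thus $p(h\omega_1/2)$ is the transform of a prediction error based on $G_h$. We have $0\le p\le2$. The denominator is at least $1/(2n)$, so $p(u)\le4^{-n}$ for $|u|\le1/2$. Therefore
$$\sigma^2_K(G_h)\le16^{-n}+4\bar F(1/h).\tag{18}$$

*Step 4: comparison.* Put $\beta(r)=\min_{1\le\xi\le r}\{b(\xi)+c_1\}/\xi$. This function is nonincreasing and $\int_1^\infty\beta(r)\,dr/r<\infty$, so it tends to zero. For $s\ge r$, take a minimizing $\xi$ and $k=\lceil\pi s/\xi\rceil$. Then $s\le1/h\le2s$, and (17) and (18) give
$$e^{-2\pi s\beta(r)}\le16^{1-\delta s}+4\bar F(s).$$
For large $r$ the first term on the right is at most half of the left side. Hence $s^{-1}\log\{1/\bar F(s)\}\le2\pi\beta(r)+(\log8)/r$ for all $s\ge r$, which proves the proposition. □

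*Proof. (Theorem 2.4)* Clearly (i) implies (ii).

Assume (ii), and normalize the variance to one. Hölder continuity gives $\bar F(s)\le Cs^{-\alpha}$ for some $\alpha>0$. Since $f$ decreases, $f(s)\le Cs^{-d-\alpha}$. Choose $\eta>0$ with $(1-\eta)(d+\alpha)>d$. For $s\ge1$,
$$\bar F(s)\le f(s)^\eta\int_{|\omega|>1}f(|\omega|)^{1-\eta}\,d\omega\le Cf(s)^\eta.$$
So $w(s)\le C+\eta^{-1}\log\{1/\bar F(s)\}$, and Proposition 2.3 gives (iii).

Assume (iii), and put $\epsilon(r)=\sup_{s\ge r}w(s)/s$, which decreases to zero. The function $u\mapsto f(\sqrt u)$ is a Laplace transform, so $w(\sqrt u)$ is concave. For $r\ge2$ this gives
$$0\le w'(r)\le\frac{2r\,w(r)}{r^2-1}\le3\epsilon(r).$$
Thus $w'\to0$, so (S1) holds and $m(\omega)/f(|\omega|)\to1$. For $1\le u\le v\le u+r$ we also get $w(v)-w(u)\le w(r)+3r\epsilon(r)\le4r\epsilon(r)$. Hence $\Lambda(r)\le C+4r\epsilon(r)$, and (S2) holds. Theorem 2.2 gives (i). □

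*Proof. (Corollary 3.1)* Put $s=\nu+d/2$ and $g(\omega)=(1+|\omega|^2)^{-s}$. Peetre's inequality gives $W\le C/g$, so the Growth Condition holds. For a smooth density $\rho$ supported in $\mathcal D$ it also gives $\|U_\xi\rho\|^2\le Cg(\xi)$. Since $\|\rho\|^2\le W(\xi)\|U_\xi\rho\|^2$, we have $W\asymp1/g$.

Assume the Lag Condition. Then (6) is necessary by Theorem 2.1(c). Since $g*g\le Cg$, we have $\int g(\xi)\|U_\xi\lambda\|^2d\xi\le C\|\lambda\|^2$. So (6) implies (4).

Next suppose that some $C^\infty$ taper is valid, and return to the necessity proof of Theorem 2.1(b). Now $\varphi\le W$ grows polynomially and $t$ is a Schwartz function, so dominated convergence gives $\varphi*t=\varphi$. Thus $(1-T)\hat\varphi=0$, and $\varphi$ is a polynomial because $T<1$ away from the origin. Step 3 then gives the Lag Condition.

In the pseudodifferential case, multiplying the kernel by $x_j-y_j$ differentiates the symbol in frequency and lowers the order to $-2s-1$. The resulting form is bounded by the squared $H^{-s-1/2}$ norm (Hörmander, 1985, Section 18.1). By Rellich's theorem it is compact on distributions in $H^{-s}$ supported in $\mathcal D$. □

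*Proof. (Corollary 3.2)* Let $q=\lfloor\nu\rfloor$. The cosine differs from its Taylor polynomial of degree $2q$ by at most $C\min(|u|^{2q},|u|^{2q+2})$. Insert this in $T(x)=\int\cos(\xi\cdot x)\,t(\xi)\,d\xi$ and split at $|\xi|=1/|x|$. Since $q<\nu<q+1$, (6) implies (7).

Now let $T$ be isotropic and positive definite in $\mathbb R^{d+2}$, with spectral density $t_{d+2}$ there. In radial notation $t(r)=2\pi\int_r^\infty t_{d+2}(u)\,u\,du$, which is nonincreasing. In (7) we may assume that $\deg p\le2\nu$. A central difference of order $2q+2$ with step $h$ then annihilates $p$, and so
$$c\,h^{-d}\,t(1/h)\le\int\sin^{2q+2}(h\xi_1/2)\,t(\xi)\,d\xi=o(h^{2\nu}).$$
This is (6). The last assertion is proved in Appendix B. □

*Proof. (Corollary 3.3)* We have $\|\lambda\|^2=\sum_l\|g_l\lambda\|^2_{K_l}$, and likewise for the tapered norms. Each map $\lambda\mapsto g_l\lambda$ is bounded into the Hilbert space of $K_l$. Both properties in Lemma A.1 therefore pass to the sum. □

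## Appendix B: Two Irregular Spectral Densities

*Krein's condition is not sufficient.* Let $r_k=e^{k^2}$ and $L_k=r_k/k^2$, and put
$$f(r)=\sum_{k\ge2}\exp\big(-L_{k-1}-L_kr^2/r_k^2\big).$$
This is the spectral density of a scale mixture of Gaussian covariances. All its moments are finite, so the covariance is $C^\infty$.

On $[r_{k-1},r_k]$ we have $-\log f(r)\le L_{k-1}+L_kr^2/r_k^2$. The integral of this bound against $r^{-2}$ is at most $(k-1)^{-2}+k^{-2}$, so Krein's condition holds.

On the other hand, $L_j/r_j^2$ decreases in $j$, which gives $f(r_k)\le(k+1)e^{-L_k}$. For large $k$ the supremum in (5) is therefore at least $1/(2k^2)$ on $[r_{k-1},r_k]$. This interval has logarithmic length $2k-1$, so (5) fails.

*Smoothness at the origin is not sufficient.* Let $\mu$ be the mixture of the uniform distributions on the spheres $|\xi|=2^k$, $k\ge1$, with weights proportional to $2^{-(2\nu+1)k}$. Let $T$ be the product of $\hat\mu$ and the normalized function $\rho*\rho$ from Lemma A.2. This is an isotropic taper, and $t$ is proportional to $\mu*|\hat\rho|^2$.

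The density $t$ has a finite moment of order $2\nu$. The Taylor bound in the proof of Corollary 3.2 and dominated convergence then give (7). However, on $|\xi|=2^k$,
$$t(\xi)\ge c\,2^{-(2\nu+1)k}\,2^{-(d-1)k}=c\,|\xi|^{-2\nu-d}.$$
So (6) fails and $T$ is not valid.

## References

Bevilacqua, M., Faouzi, T., Furrer, R., and Porcu, E. (2019). Estimation and prediction using generalized Wendland covariance functions under fixed domain asymptotics. *The Annals of Statistics*, **47**, 828–856.

Bingham, N. H. (1972). A Tauberian theorem for integral transforms of Hankel type. *Journal of the London Mathematical Society (2)*, **5**, 493–503.

Bolin, D. and Wallin, J. (2016). Spatially adaptive covariance tapering. *Spatial Statistics*, **18**, 163–178.

Domar, Y. (1956). Harmonic analysis based on certain commutative Banach algebras. *Acta Mathematica*, **96**, 1–66.

Du, J., Zhang, H., and Mandrekar, V. S. (2009). Fixed-domain asymptotic properties of tapered maximum likelihood estimators. *The Annals of Statistics*, **37**, 3330–3361.

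Faouzi, T., Furrer, R., and Porcu, E. (2023). Compatibility of space-time kernels with full, dynamical, or compact support. arXiv:2306.06829.

Fuentes, M. (2001). A high frequency kriging approach for non-stationary environmental processes. *Environmetrics*, **12**, 469–483.

Furrer, R., Genton, M. G., and Nychka, D. (2006). Covariance tapering for interpolation of large spatial datasets. *Journal of Computational and Graphical Statistics*, **15**, 502–523.

Hörmander, L. (1985). *The Analysis of Linear Partial Differential Operators III*. Springer-Verlag, Berlin.

Ingham, A. E. (1934). A note on Fourier transforms. *Journal of the London Mathematical Society*, **9**, 29–32.

Kaufman, C. G., Schervish, M. J., and Nychka, D. W. (2008). Covariance tapering for likelihood-based estimation in large spatial data sets. *Journal of the American Statistical Association*, **103**, 1545–1555.

Kirchner, K. and Bolin, D. (2022). Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces. *The Annals of Statistics*, **50**, 1038–1065.

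Koosis, P. (1988). *The Logarithmic Integral I*. Cambridge University Press, Cambridge.

Lindgren, F., Rue, H., and Lindström, J. (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. *Journal of the Royal Statistical Society, Series B*, **73**, 423–498.

Oppenheim, A. (1930). Inequalities connected with definite Hermitian forms. *Journal of the London Mathematical Society*, **5**, 114–119.

Sampson, P. D. and Guttorp, P. (1992). Nonparametric estimation of nonstationary spatial covariance structure. *Journal of the American Statistical Association*, **87**, 108–119.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Annals of Mathematics*, **39**, 811–841.

Seeley, R. T. (1967). Complex powers of an elliptic operator. *Proceedings of Symposia in Pure Mathematics*, **10**, 288–307.

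Stein, M. L. (1990). Uniform asymptotic optimality of linear predictions of a random field using an incorrect second-order structure. *The Annals of Statistics*, **18**, 850–872.

Stein, M. L. (1993). A simple condition for asymptotic optimality of linear predictions of random fields. *Statistics & Probability Letters*, **17**, 399–404.

Stein, M. L. (2011). When does the screening effect hold? *The Annals of Statistics*, **39**, 2795–2819.

Stein, M. L. (2013). Statistical properties of covariance tapers. *Journal of Computational and Graphical Statistics*, **22**, 866–885.

Xiang, X., Dai, W., Genton, M. G., and Wang, W. (2026). Rate-preserving shrinking-support Gaussian process prediction. arXiv:2609.31284.
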